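# The Price of Stitching: Minimax Offline Policy Evaluation from Trajectory Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline logs often contain only fragments of episodes. A policy is then evaluated by stitching together fragments that meet in the same state. We determine how much accuracy this costs in finite-horizon tabular Markov decision processes (MDPs) with a known behavior policy. When the state marginals of the logging process are known, we give the minimax error for every mixture of episodes, fragments and transitions. For episodes cut into $m$ blocks, we give the minimax error up to absolute constants, at every horizon and with any number of additional state observations. With $S$ states, bounded coverage ratios, known marginals and $m\le\log S$, the error from $n$ fragments per block is of order $\min\{1,\,n^{-1/2}+S^{1-1/m}/n\}$. A policy can therefore be evaluated from polynomially fewer fragments than states. If the fragments are the only information on the marginals, a single cut raises the required sample size from a constant to $S/\log S$. The same rates give the shortest confidence intervals with guaranteed coverage.

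*Keywords*: Confidence interval, Markov decision process, minimax rate, offline policy evaluation, trajectory fragments, trajectory stitching.

## 1 Introduction

In many applications of reinforcement learning, a new policy has to be judged from records collected under an old one. This is the problem of offline policy evaluation (OPE). The records need not be complete episodes, since a patient or a customer is often followed for only part of the horizon.

The usual remedy is to stitch observed pieces into new trajectories (Fonteneau et al., 2010; Wang et al., 2024). Wang et al. (2026) base a model-based bootstrap on this idea, and they present its ability to use episodes, fragments and single transitions as a main advantage. Their theorems concern complete episodes from a fixed MDP. This leaves a basic question open: how much is a fragment worth, compared with an episode?

Existing finite-sample theory does not answer it. The guarantees of Xie et al. (2019), Yin and Wang (2020) and Ren et al. (2021) require a sample size above the reciprocal of the smallest visiting probability, so that a continuation is available from every state. Sparse sampling is understood in one-step problems. Ma et al. (2022) treat bandits. Zeng et al. (2024) prove a lower bound of order $S/(n\log n)$ for treatment effects with unknown propensities, and Tan and Syrgkanis (2026) attain it. Under function approximation, episodes can help (Tkachuk et al., 2024) or fail to help (Jia et al., 2024). These results compare only the two extreme formats.

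In this paper we answer the question for tabular MDPs with a known behavior policy. Our contributions are as follows.

1. For known state marginals and a fixed horizon, we give the minimax error of **every logging design**. Fragments may have any lengths, overlaps and sample sizes (Theorem 3.1).
2. For fragments of length $k$ and horizon $H$, we give the minimax error **up to absolute constants in all parameters** (Theorem 3.2). It exhibits the exponent $1-1/\lceil H/k\rceil$ and shows how many bare state observations are needed to replace knowledge of the marginals.
3. We obtain the minimax length of confidence intervals. Any method that uses the fragments alone, including the model-based bootstrap, can need polynomially more fragments than weighted stitching (Corollary 3.1 and Section 4).

Several ingredients have precedents. The estimator of Section 3.1 is a higher-order U-statistic in the spirit of Robins et al. (2008). Zeng et al. (2024) use a second-order one to obtain the term $\sqrt S/n$ for a weighted treatment effect with a known covariate law. Exponents of the form $1-1/m$ arise from collision counts in Acharya et al. (2017) and from chains of inner products in Kong and Valiant (2018). Section 3.2 draws on singleton counts (Good, 1953), random smoothing (Orlitsky et al., 2016) and truncation by total degree (Sherstov, 2013). The lower bounds combine hidden parities, as in Verbin and Yu (2011), with moment matching (Jiao et al., 2015; Wu and Yang, 2016) and incomplete polynomials (Lorentz, 1977).

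Section 2 sets up the problem. Section 3 gives the estimators and theorems, Section 4 compares data formats, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Let $[H]=\{0,\dots,H-1\}$. We consider a time-inhomogeneous MDP with horizon $H$, a finite action set and at most $S$ states, where $S\ge5$. A trajectory is $\xi=(s_0,a_0,r_0,\dots,s_H)$, and its return $G(\xi)=\sum_h r_h$ is normalized to lie in $[0,1]$.

The target and behavior policies $\pi$ and $\mu$ are Markov. Their state marginals at step $h$ are $d_h^\pi$ and $d_h^\mu$. Both policies are known, as are the initial laws $d_0^\pi$ and $d_0^\mu$, which may differ. We wish to estimate $v_\pi=\mathbb E_\pi G(\xi)$.

A *window* is a set $I=\{h,\dots,h'-1\}\subseteq[H]$ of consecutive steps. A *fragment* on $I$ is $\xi_I=(s_h,a_h,r_h,\dots,s_{h'})$, and its action ratio is
$$\rho(\xi_I)=\prod_{i\in I}\frac{\pi_i(a_i|s_i)}{\mu_i(a_i|s_i)}.$$
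A *design* supplies $n_I$ fragments on each window $I$, all taken from independent behavior episodes. A window is *logged* if $n_I\ge1$, and we assume that every step lies in a logged window. A *snapshot* at step $h$ is an independent draw from $d_h^\mu$. It records no action, reward or next state.

**Assumption 2.1 (Coverage).** For given $B,C\ge2$:

- $d_h^\pi(s)\le C\,d_h^\mu(s)$ for all $h\in[H]$ and all $s$;
- $\pi_h(\cdot|s)\ll\mu_h(\cdot|s)$ for all $h$ and $s$, and $\rho(\xi_I)\le B$ almost surely whenever $I$ is contained in a logged window.

No lower bound on visiting probabilities is assumed.

**Goal.** We determine the minimax risk
$$\mathcal R=\inf_{\hat v}\,\sup\,\mathbb E|\hat v-v_\pi|,$$
where the supremum is over all instances satisfying Assumption 2.1. We also determine the smallest worst-case expected length $\mathcal L(\delta)$ of an interval that covers $v_\pi$ with probability at least $1-\delta$ in every such instance.

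**Two reference estimators.**

- **Importance sampling** (Precup et al., 2000) needs complete episodes. With $n$ of them its error is at most $\sqrt{BC/n}$, whatever the number of states.
- **The Plug-in estimator** evaluates $\pi$ in the empirical MDP, which is also the model that the bootstrap of Wang et al. (2026) simulates. It accepts every design, but it sees only the pooled transitions. It uses neither fragment length nor snapshots.

## 3 Weighted Stitching for OPE

A stitch through a rare state is seldom available, so a trajectory that uses one must receive a large weight. Both estimators below assign such weights and then discard the trajectories whose weights would contribute too much variance.

### 3.1 Arbitrary logging designs

Suppose that the marginals $d_h^\mu$ are known. A *cover* is a set $\mathcal C$ of logged windows whose union is $[H]$. Define
$$
Z(x)=\max_{\mathcal C}\ \min_{\emptyset\ne\mathcal J\subseteq\mathcal C}\ \prod_{I\in\mathcal J}(n_Ix),
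\qquad
\Phi=\sup_{0<x\le1/S}\min\Big\{Sx,\ x\sqrt{S/Z(x)}\Big\}.
\tag{1}
$$

For each $x$, fix a maximizing cover $\mathcal C(x)$ with no redundant window. Trim its windows, and their fragments, so that they partition $[H]$. The boundaries between pieces are called *cuts*.

Choose one fragment from each piece. If the states agree at every cut, the fragments form a trajectory $\xi$, which receives the weight
$$
w=\frac{d_0^\pi(s_0)}{d_0^\mu(s_0)}\ \rho(\xi)\prod_{\text{cuts }h}\frac1{d_h^\mu(s_h)}.
$$
Otherwise $w=0$. Put $x(\xi)=\min\{1/S,\ \min_{0<h<H}d_h^\mu(s_h)\}$ and
$$F_{\mathcal C}(\xi)=G(\xi)\,\mathbf 1\{x(\xi)>\Phi/S,\ \mathcal C(x(\xi))=\mathcal C\}.$$
Let $U_{\mathcal C}$ be the average of $wF_{\mathcal C}$ over all choices of fragments. The estimator is $\hat v=\sum_{\mathcal C}U_{\mathcal C}$. Thus the rarest state on a trajectory decides which data are used to build it.

**Theorem 3.1 (Minimax risk of every design).** *If the state marginals of the logging process are known, then every design satisfies*
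$$\mathcal R\asymp\Phi,$$
*with constants depending only on $H$, $B$ and $C$. The estimator above attains this rate.*

**Remark 3.1.** To read (1), picture $S$ parallel routes, each of probability $x$. Together they carry mass $Sx$. When $Z(x)\le1$, about $SZ(x)$ of them can be reconstructed from end to end. Their average outcome is then known to within $(SZ(x))^{-1/2}$. The theorem says that the worst choice of $x$ determines the risk over all MDPs.

### 3.2 Long horizons and unknown marginals

We now let all parameters vary, and we no longer assume that the marginals are known. Cut $[H]$ at $k,2k,\dots$ into
$$m=\lceil H/k\rceil\ge2$$
blocks. The data are $n$ fragments on each block and $N\ge n$ snapshots at each cut. The value $N=\infty$ stands for known marginals. Data without snapshots have the same rate as $N=n$, because half of the fragments can serve as snapshots.

**Theorem 3.2 (The price of stitching).** *For all $S,H,k,n,N,B,C$ as above, with absolute constants,*
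$$
\mathcal R\asymp\min\left\{1,\ \sqrt{\frac{BC}{n}}+\frac{BC}{n}\,\Psi+\frac{CS}{N\log\!\big(\mathrm e+\frac{nS^{1/m}}{BN}\big)}\right\},
\tag{2}
$$
*where*
$$\Psi=S^{1-1/m}\max\Big\{1,\ \frac{m}{\log(mS)}\Big\}.$$
*Algorithm 1 attains this rate in polynomial time.*

The three terms in (2) are the sampling noise, the cost of finding matching fragments, and the cost of learning their weights.

The estimator of Section 3.1 does not suffice here. Its variance accumulates over the blocks, and the factors $1/d_h^\mu(s)$ have no unbiased estimator. We instead use a slightly damped empirical model and restore the lost mass through weighted correction moves. Each correction has a cost, and each trajectory has a single budget for all its corrections.

Set
$$D=mS,\qquad q=BN/n,\qquad u=S^{-1/m},\qquad t_0=4\max\{u,1/q\},$$
$$
(t,L)=\begin{cases}\big(t_0,\ \tfrac m2\log(t_0/u)\big),&t_0\le1,\\[2pt] \big(1,\ \tfrac12\log D\big),&t_0>1.\end{cases}
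\tag{3}
$$
Let $f$ be the probability density on $[0,\infty)$ proportional to $(\sin\sqrt y/\sqrt y)^6$. It has a finite mean and extends to an entire function.

Moves carry integer labels. With a sufficiently large absolute constant $K_0$, their costs are $c_0=0$ and, for $j\ge1$,
$$c_j=\big\lceil\log_+\!\big(tK_0(1+q/j)\big)\big\rceil,\qquad c_{-j}=\big\lceil\log_+\!\big(tqK_0^{\,j}\big)\big\rceil .$$

A *junction* $e=(h,s)$ is a state at a cut. The first block starts from one extra junction, called the *root*. If $N=\infty$, we first simulate $nS$ snapshots per cut and use that value of $N$.

**Algorithm 1 (Weighted stitching with a budget).**

1. Use independent $\mathrm{Poisson}(n/2)$ numbers of fragments from the blocks and $\mathrm{Poisson}(N/2)$ numbers of snapshots from the cuts. Return $0$ if any of these numbers exceeds the supply.
2. Retain each fragment with probability $\rho/B$. In the first block, use the probability $\rho\,d_0^\pi(s_0)/(BC\,d_0^\mu(s_0))$ instead.
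3. At each junction $e$, let $n_e$ be the number of retained fragments starting there, and let $\hat P_e$ be their empirical law, with $\hat P_e=0$ if $n_e=0$. Let $N_e$ be the number of snapshots at $e$. For $j\ge1$, put
$$w_j=\frac qj\,\mathbf 1\{N_e=j-1\},\qquad w_{-j}=q\,f^{(N_e)}(0)\int_{j-1}^j\tau^{N_e}\,d\tau .$$
4. Define a signed measure on labeled fragments by
$$\hat W_e(0,\cdot)=(1-2^{-n_e})\hat P_e,\qquad \hat W_e(j,\cdot)=n_e2^{1-n_e}w_j\hat P_e\quad(j\ne0).$$
At the root, keep only the label $0$.
5. Let $\hat W$ be the product of these kernels along the blocks. Return the integral of
$$F=G\cdot\mathbf 1\{\text{total cost of the labels}\le L\}$$
under $\hat W$, clipped to $[0,1]$.

The costs are integers, $L\le\frac12\log D$, and $G$ is additive. Step 5 is therefore a dynamic program over the junction and the cost spent so far.

**Remark 3.2.** The lower bound in (2) holds for any placement of windows of length $k$ in which each step belongs to at most $n$ fragments. Overlapping windows therefore cannot improve the rate. The upper bound uses only the laws of the starting states of the fragments, so it also covers rollouts from a known reset distribution.

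### 3.3 Offline policy evaluation inference

**Corollary 3.1 (Shortest valid intervals).** *Fix $\delta\in(0,1/4]$. In the settings of Theorems 3.1 and 3.2, $\mathcal L(\delta)\asymp\mathcal R$, with constants that may also depend on $\delta$.*

In particular, fix $m\ge2$, $B$ and $C$, and let $n=o(S/\log S)$. No interval computed from the fragments alone can have both guaranteed coverage and vanishing worst-case length. This includes every recalibration of the model-based bootstrap. With known marginals, both properties are attainable as soon as $n/S^{1-1/m}\to\infty$.

## 4 Comparison of Data Formats

We record three consequences of the theorems, with $B$ and $C$ fixed.

**(1) Fragment length and snapshots.** Fix $m\ge2$ and a small target error. Table 1 gives the necessary and sufficient order of $n$.

| Data | Marginals known | Marginals unknown, no snapshots |
|---|---|---|
| Complete episodes | $1$ | $1$ |
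| Two blocks | $S^{1/2}$ | $S/\log S$ |
| Three blocks | $S^{2/3}$ | $S/\log S$ |
| $m$ blocks | $S^{1-1/m}$ | $S/\log S$ |

*Table 1: Number of fragments needed per block.*

To reach the first column when the marginals are unknown, $N\asymp S$ snapshots are necessary and sufficient. If $n=S^\gamma$ with $1-1/m<\gamma<1$, the requirement falls to $N\asymp S/\log S$. The polynomial saving is thus in records that contain actions and outcomes.

**(2) Mixed formats.** Take $H=3$ and known marginals. Then $S^{1/3}$ complete episodes give risk of order $S^{-1/6}$, and so do $S^{5/6}$ transitions per step. For the two datasets together,
$$Z(x)=\max\{S^{1/3}x,\ S^{5/2}x^3\}\qquad(x\le1/S).$$
The supremum in (1) is attained at $x=S^{-13/12}$ and equals $S^{-5/24}$. Combining formats can therefore be polynomially better than using the better one.

**(3) Long horizons.** If $m\ge\log S$, the third term of (2) is dominated by the second for every $N\ge n$. After logarithmically many cuts, even exact knowledge of the marginals improves the worst-case error by at most a constant factor.

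## 5 Conclusions

We have determined the minimax cost of evaluating a policy from fragments. With known marginals, it is governed by the number of trajectories that can be stitched, which gives the exponent $1-1/m$. With unknown marginals, there is an additional cost of learning the stitching weights, and state observations alone can pay it.

The results have limitations. They assume a known behavior policy and fragments from different episodes. The constant $B$ bounds the action ratio over a whole fragment and may grow with its length. The absolute constants in Algorithm 1 are large, and we make no claim about its practical performance. A bootstrap that reproduces the distribution of a weighted stitching estimator when $n\ll S$ remains to be developed.

## Appendix

Implicit constants depend on $H$, $B$ and $C$ in A.1 and A.4. They are absolute in A.2, A.3 and A.5. We write $WF$ for the integral of a function $F$ under a measure $W$.

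### A.1 Upper bound in Theorem 3.1

Either $x(\xi)=1/S$, or $x(\xi)=d_h^\mu(s_h)$ for some $0<h<H$. Hence every $\psi\ge0$ satisfies
$$
\mathbb E_\pi\psi(x(\xi))\le\psi(1/S)+C\sum_{0<h<H}\ \sum_{s:\,0<d_h^\mu(s)\le1/S}d_h^\mu(s)\,\psi(d_h^\mu(s))\le CHS\sup_{x\le1/S}x\psi(x).
\tag{4}
$$

The weight $w$ is the density of the joint target law of the pieces with respect to the product of their behavior laws. Thus $\mathbb EU_{\mathcal C}=\mathbb E_\pi F_{\mathcal C}$. By (4), the bias is at most $\mathbb P_\pi(x(\xi)\le\Phi/S)\le CH\Phi$.

For $\emptyset\neq\mathcal J\subseteq\mathcal C$, let $\xi_{\mathcal J}$ denote the pieces in $\mathcal J$, and let $w_{\mathcal J}$ be the corresponding density for those pieces alone. The earliest piece contributes a factor of at most $CB$. Given the earlier pieces, a later piece starting at $(h,s)$ contributes at most $B/d_h^\mu(s)$. Therefore
$$w_{\mathcal J}\le CB^H x(\xi)^{1-|\mathcal J|}.$$
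Moreover, $\mathbb E[wF_{\mathcal C}\mid\xi_{\mathcal J}]=w_{\mathcal J}\,\mathbb E_\pi[F_{\mathcal C}\mid\xi_{\mathcal J}]$.

Group the pairs of terms in $U_{\mathcal C}$ by the set $\mathcal J$ of pieces in which they use the same fragment. Pairs with $\mathcal J=\emptyset$ are independent. Jensen's inequality then gives
$$
\operatorname{Var}U_{\mathcal C}\le\sum_{\mathcal J\ne\emptyset}\frac{\mathbb E_\pi[w_{\mathcal J}F_{\mathcal C}^2]}{\prod_{I\in\mathcal J}n_I}
\lesssim\mathbb E_\pi\Big[\frac{x(\xi)}{Z(x(\xi))}\,\mathbf 1\{x(\xi)>\Phi/S\}\Big].
$$
The last step uses that $\mathcal C$ attains $Z(x(\xi))$ wherever $F_{\mathcal C}\ne0$.

If $\Phi/S<x\le1/S$, the definition of $\Phi$ forces $Sx^2/Z(x)\le\Phi^2$. So (4) gives $\operatorname{Var}U_{\mathcal C}\lesssim\Phi^2$. There are at most $2^{H^2}$ covers, and the bound follows. ∎

### A.2 Upper bound in Theorem 3.2

We may assume that the sum in (2) is at most $1$. Since $\Psi\ge\sqrt m$, this gives $m\le n^2$. Step 1 then fails with probability at most $2m\,\mathrm e^{-cn}\lesssim n^{-1/2}$, for an absolute $c>0$. It therefore suffices to analyze the algorithm with an unlimited supply of data.

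Let $d(e)$ be the target probability of junction $e$, and let $P_e$ be the target law of the next block given $e$. Put $\kappa=2BC/n$. Set $\lambda_e=n\,d_h^\mu(s)/(2B)$ for $e=(h,s)$, and $\lambda_e=1/\kappa$ at the root.

By Poisson thinning, $n_e\sim\mathrm{Poisson}(\lambda_e)$, the retained fragments at $e$ are i.i.d. from $P_e$, and $N_e\sim\mathrm{Poisson}(q\lambda_e)$. The snapshots are independent of the fragments, and different junctions are independent. Junctions with $\lambda_e=0$ are never reached and are omitted. Assumption 2.1 gives
$$d(e)\le\kappa\lambda_e,\qquad\sum_e d(e)/\lambda_e\le\kappa D.\tag{5}$$

Note that $1/q\le t\le1$. A *test function* is a bounded function of labeled fragments that vanishes if any label costs more than $L$.

**Lemma A.1 (One junction).** *Let $e$ be a junction other than the root. Write $\lambda=\lambda_e$ and $\beta=\mathrm e^{-\lambda/2}$. Then $W_e=\mathbb E\hat W_e$ has the form $W_e(j,\cdot)=p_jP_e$ for a probability vector $(p_j)$. There are numbers $\nu_j\ge p_j$, with $\nu_0=1-\beta/2$, such that the measure $\nu_e(j,\cdot)=\nu_jP_e$ satisfies:*

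1. *$(W_eU)^2+(1+\lambda/40)\operatorname{Var}(\hat W_eU)\le\nu_e(U^2)$ for every test function $U$;*
2. *$\sum_j\nu_j\mathrm e^{-c_j}\le1/t$ and $\sum_{j\ne0}\nu_j\mathrm e^{-c_j}\lesssim1/\lambda$;*
3. *$\sum_jp_jc_j\lesssim t/\lambda$.*

*Proof.* Put $y=q\lambda$ and let $Y$ have density $f$. We have
$$\mathbb E2^{-n_e}=\beta,\qquad \mathbb E[n_e2^{1-n_e}]=\lambda\beta,\qquad \mathbb E[f^{(N_e)}(0)\tau^{N_e}]=\mathrm e^{-y}f(\tau y).$$
Hence, for $j\ge1$,
$$p_0=1-\beta,\qquad p_j=\beta\,\mathrm e^{-y}y^j/j!,\qquad p_{-j}=\beta\,\mathrm e^{-y}\,\mathbb P(\lceil Y/y\rceil=j).$$
These numbers sum to $1$.

*Part 1.* Write $U_j=U(j,\cdot)$ and $\hat W_eU=X_0+X_1$, where $X_0$ is the contribution of label $0$. Then
$$(W_eU)^2\le(1-\beta)(P_eU_0)^2+\sum_{j\neq0}p_jP_e(U_j^2),\qquad
\operatorname{Var}(\hat W_eU)\le\tfrac32\operatorname{Var}X_0+3\,\mathbb EX_1^2 .$$

With $g=1-2^{-n_e}$ and $0/0=0$,
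$$\operatorname{Var}X_0=\operatorname{Var}(g)\,(P_eU_0)^2+\mathbb E[g^2/n_e]\operatorname{Var}_{P_e}(U_0).$$
The two coefficients satisfy
$$\operatorname{Var}(g)=\beta\,\mathrm e^{-\lambda/4}(1-\mathrm e^{-\lambda/4})\le\beta\min\Big\{\frac14,\frac{3}{2\lambda}\Big\},\qquad \mathbb E[g^2/n_e]\le\min\Big\{\frac9{32},\frac2\lambda\Big\}.$$
After multiplication by $\frac32(1+\lambda/40)$, they are at most $\beta/2$ and $1/2$ respectively. So the terms involving $U_0$ total at most $(1-\beta/2)P_e(U_0^2)$.

For $X_1$, note that
$$(1+\lambda/40)\,\mathbb E[n_e^24^{1-n_e}]=(1+\lambda/40)(\lambda+\lambda^2/4)\,\mathrm e^{-3\lambda/4}\lesssim\lambda\beta.$$
Only one positive label has a nonzero weight. Applying Jensen's inequality to $\hat P_e$, and Cauchy–Schwarz to the negative labels, gives
$$(1+\lambda/40)\,\mathbb EX_1^2\lesssim\lambda\beta\sum_{j\ge1}\Big(\mathbb Ew_j^2\;P_e(U_j^2)+2^j\,\mathbb Ew_{-j}^2\;P_e(U_{-j}^2)\Big).$$
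For positive labels, $\lambda\beta\,\mathbb Ew_j^2=(q/j)p_j$.

For negative labels, observe that $(\sin z/z)^6$ is the characteristic function of a random variable bounded by $6$. Hence
$$|f^{(i)}(0)|\le f(0)\,36^i\,i!/(2i)!\le f(0)\,36^i/i!.$$
It follows that $|w_{-j}|\le qf(0)\,2^{-N_e}\mathrm e^{72j}$, and so $\lambda\,\mathbb Ew_{-j}^2\lesssim qy\,\mathrm e^{-3y/4}\mathrm e^{144j}$.

Part 1 and the inequalities $\nu_j\ge p_j$ therefore hold with
$$\nu_j=K_1(1+q/j)\,p_j,\qquad \nu_{-j}=K_1\beta q\,\mathrm e^{-y/2}\mathrm e^{145j}\qquad(j\ge1),$$
where $K_1$ is an absolute constant that does not depend on $K_0$.

*Part 2.* By the definition of the costs,
$$\sum_{j\ne0}\nu_j\mathrm e^{-c_j}\le\frac{K_1\beta}{t}\Big(\frac1{K_0}+\sum_{j\ge1}\frac{\mathrm e^{145j}}{K_0^{\,j}}\Big)\le\frac{\beta}{2t}$$
once $K_0$ is large enough. Adding $\nu_0$ gives at most $1/t$, because $t\le1$.

For the second claim, the positive labels are controlled by
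$$\sum_{j\ge1}(1+q/j)p_j\le\beta(1+2q/y)\lesssim1/\lambda.\tag{6}$$
Since $tq\ge1$, we have $\mathrm e^{-c_{-j}}\le K_0^{-j}$. The negative labels thus contribute $\lesssim q\,\mathrm e^{-y/2}\lesssim1/\lambda$.

*Part 3.* We have $c_j\le tK_0(1+q/j)$, so (6) handles the positive labels. Also $c_{-j}\le tq+j\log K_0$. The negative labels therefore contribute at most
$$\mathrm e^{-y}\big(tq+(1+\mathbb EY/y)\log K_0\big)\lesssim tq/y=t/\lambda.\qquad∎$$

Part 1 also holds at the root, where only the label $0$ is present. Let $W$ and $\nu$ be the products of the kernels $W_e$ and $\nu_e$ along the blocks. By independence, $\mathbb E\hat WF=WF$.

**Lemma A.2 (Horizon-free variance).** *Every test function $F$ satisfies $\operatorname{Var}(\hat WF)\le40\kappa\,\nu(F^2)$.*

*Proof.* We use induction on the number of blocks. The case of no blocks is trivial.

Let primes denote the measures on labeled paths $\gamma$ with the last block removed, and let $e(\gamma)$ be the junction where $\gamma$ ends. Define
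$$\bar F(\gamma)=W_{e(\gamma)}F(\gamma,\cdot),\qquad \varphi_e(\gamma)=\mathbf 1\{e(\gamma)=e\}\,(\hat W_e-W_e)F(\gamma,\cdot).$$
Then
$$\hat WF=\hat W'\bar F+\sum_e\hat W'\varphi_e.$$
Given the earlier blocks, the terms of the last sum are independent and centered. So all terms on the right are uncorrelated.

Condition on $\hat W_e$, which is independent of $\hat W'$. The induction hypothesis, Cauchy–Schwarz, the inequality $W'\le\nu'$ and (5) give
$$
\mathbb E\big[(\hat W'\varphi_e)^2\mid\hat W_e\big]\le(W'\varphi_e)^2+40\kappa\,\nu'(\varphi_e^2)\le\big(d(e)+40\kappa\big)\nu'(\varphi_e^2)\le40\kappa\Big(1+\frac{\lambda_e}{40}\Big)\nu'(\varphi_e^2).
$$
Take expectations, and apply the induction hypothesis to $\bar F$ as well. This yields
$$
\operatorname{Var}(\hat WF)\le40\kappa\int\Big[\bar F(\gamma)^2+\Big(1+\frac{\lambda_{e(\gamma)}}{40}\Big)\operatorname{Var}\big(\hat W_{e(\gamma)}F(\gamma,\cdot)\big)\Big]\,d\nu'(\gamma).
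$$
By part 1 of Lemma A.1, the right side is at most $40\kappa\,\nu(F^2)$. ∎

Now take $F$ as in Algorithm 1.

*Bias.* Summing $W$ over the labels gives the target law, multiplied by the root factor $1-\mathrm e^{-1/(2\kappa)}$. Markov's inequality, part 3 of Lemma A.1 and (5) give
$$0\le v_\pi-WF\lesssim\kappa+\kappa Dt/L.$$

*Variance.* Paths with only zero labels have $\nu$-mass at most $1$. Split the other paths according to the junction of their first nonzero label, and use $F^2\le\exp(L-\text{total cost})$. At most $m-2$ junctions follow that one. Part 2 of Lemma A.1 and (5) give
$$\nu(F^2)\lesssim1+\mathrm e^L\sum_e\frac{d(e)}{\lambda_e}\,t^{2-m}\le1+\kappa D\,\mathrm e^Lt^{2-m}.$$

Clipping does not increase the error, so
$$\mathbb E|\hat v-v_\pi|\lesssim\sqrt\kappa+\kappa E,\qquad E=\frac{Dt}{L}+\sqrt{D\,\mathrm e^Lt^{2-m}}.$$
To obtain (2), it remains to show that
$$E\lesssim\Psi+\frac{S}{q\log(\mathrm e+1/(qu))}.\tag{7}$$

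Suppose that $t_0\le1$. Since $t^{-m}=S(u/t)^m$,
$$E=\frac{2St}{\log(t/u)}+St\sqrt m\,(u/t)^{m/4}\lesssim\frac{St}{\log(t/u)}.$$
If $1/q\le u$, this is $\lesssim Su\le\Psi$. Otherwise it is bounded by a constant times the second term of (7).

Suppose that $t_0>1$. Then $E\lesssim D/\log D$. If $u>1/4$, we have $D/\log D\le4\Psi$. Otherwise $q<4$ and $\log(\mathrm e+1/(qu))\le2\log(1/u)=2(\log S)/m$. The second term of (7) is then at least $D/(8\log D)$. ∎

### A.3 Tools for the lower bounds

The first lemma is the standard method of two fuzzy hypotheses.

**Lemma A.3.** *Let two priors on instances induce data laws, including all information given to the estimator, within total variation $1/4$. Suppose that $v_\pi\ge\frac12+\Delta$ with probability at least $0.95$ under the first, and $v_\pi\le\frac12-\Delta$ with probability at least $0.95$ under the second. Then $\mathcal R\gtrsim\Delta$, and $\mathcal L(\delta)\gtrsim\Delta$ for $\delta\le1/4$.*

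*Proof.* The two error probabilities of the test $\mathbf 1\{\hat v\ge\frac12\}$ sum to at least $3/4$. Hence the probabilities of $|\hat v-v_\pi|\ge\Delta$ under the two priors sum to at least $0.65$.

Under the first prior, the upper end of a valid interval is at least $\frac12+\Delta$ with probability at least $0.7$. By the total variation bound, its lower end is at most $\frac12-\Delta$ with probability at least $0.45$. Both events occur with probability at least $0.15$. ∎

**The track model.** Let $b=\lfloor(S-3)/2\rfloor\ge S/6$. The states are $(i,z)$ with $0\le i\le b$ and $z=\pm1$. We call $i=0$ the *road* and each $i\ge1$ a *track*. Both policies start uniformly on the road.

A *section* consists of $\ell\ge2$ consecutive stages. Its parameters are masses $x_i\ge0$ with $\sum_ix_i\le1$, and signs $\sigma_{i,1},\dots,\sigma_{i,\ell}$ for each track.

- At its first stage, $\mu$ chooses $a=\pm1$ uniformly and $\pi$ chooses $a=1$. The state moves from the road to $(i,a\sigma_{i,1})$ with probability $x_i$, and otherwise stays where it is.
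- At stage $j\ge2$, both policies choose $a=1$. Road states are unchanged. A track state $(i,z)$ moves to $(i,z\sigma_{i,j})$ if $j<\ell$, and to $(0,z\sigma_{i,\ell})$ if $j=\ell$.

The only reward is $\mathbf 1\{s_H=(0,1)\}$, paid at the last step.

Under $\mu$, the sign $z$ is uniform given $i$ at every stage. So the behavior marginals do not depend on $\sigma$, and $d_h^\pi\le2d_h^\mu$.

Let $\varepsilon_i=\prod_j\sigma_{i,j}$ be the parity of track $i$. With a single section,
$$2v_\pi-1=\sum_ix_i\varepsilon_i.\tag{8}$$

In all our priors the tracks are independent, and the signs of track $i$ are uniform given $(x_i,\varepsilon_i)$. Every proper subset of these signs is then uniform and independent of $(x_i,\varepsilon_i)$. We call a track *covered* if each of its $\ell$ transitions appears in the data.

### A.4 Lower bound in Theorem 3.1

Let $n_*=\min_h\max_{I\ni h}n_I$. Take an MDP with one state and one action. Let its only reward be Bernoulli$(\frac12\pm\eta)$, paid at a minimizing step $h$. At most $H^2n_*$ fragments contain this reward, so Lemma A.3 applies with $\eta\asymp n_*^{-1/2}$. Thus $\mathcal R\gtrsim n_*^{-1/2}$, which settles the case $H=1$.

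Let $H\ge2$. Fix $x\le1/S$ and put $\phi(x)=\min\{Sx,\ x\sqrt{S/Z(x)}\}$. Use one section with $\ell=H$ and all $x_i=x$. Assumption 2.1 holds, and the marginals are the same for all signs. Under the two priors, the parities are i.i.d. with means $\theta$ and $-\theta$, where $\theta\le\frac12$.

Reveal the track of every fragment. The law of this information does not depend on $\sigma$. A track is covered with probability at most
$$\sum_{\mathcal C}\prod_{I\in\mathcal C}\min\{1,n_Ix\}\le2^{H^2}Z(x).$$
Given the revealed tracks, the data depend on the prior only through the parities of the covered tracks. Each such parity contributes at most $3\theta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the total variation is at most $1/4$ for
$$\theta=\min\{\tfrac12,\ c\,(SZ(x))^{-1/2}\},$$
where $c>0$ depends only on $H$.

If $b\theta^2\ge100$, Chebyshev's inequality and (8) allow $\Delta=xb\theta/4\asymp\phi(x)$ in Lemma A.3. This condition holds when $S\ge S_0$ and $Z(x)\le z_0$, for suitable constants $S_0$ and $z_0\in(0,1]$.

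For the remaining cases, the definition of $Z$ gives
$$\min\{n_*x,\ (n_*x)^H\}\le Z(x)\le n_*x.$$
If $n_*x>z_0$, then $Z(x)\gtrsim n_*x$, and so $\phi(x)\lesssim\sqrt{Sx/n_*}\le n_*^{-1/2}$. If $n_*x\le z_0$ and $S<S_0$, then $\phi(x)\le S_0/n_*$.

Hence $\mathcal R\gtrsim\phi(x)$ for every $x\le1/S$. ∎

### A.5 Lower bound in Theorem 3.2

We bound the risk below by each term of (2), truncated at $1$.

**The first term.** Let the target start at a fixed state and take a fixed action. Let the logging process start there with probability $1/C$ and take that action with probability $1/B$. The only reward is Bernoulli$(\frac12\pm\eta)$, paid for this state and action at step $0$. The divergence is $O(n\eta^2/(BC))$, so Lemma A.3 applies with $\eta\asymp\min\{1,\sqrt{BC/n}\}$.

**Embedding the track model.** Place $m$ stages at the steps $0,k,\dots,(m-1)k$. At all other steps, the policies agree and the state is unchanged. Make two further changes.

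- The logging process starts in an extra absorbing state with probability $1-2/C$.
- Outside that state, at each stage, $\mu$ takes a third action with probability $1-2/B$. This action redraws the next state from the next behavior marginal of the track model.

Off the absorbing state, the behavior marginals are $2/C$ times those of the track model. Every block contains one stage, so Assumption 2.1 holds.

Each observation now consists of at most two independent *draws* from the track model, of a type whose law does not depend on the parameters:

- A fragment is one transition with probability $4/(BC)$. It is a pair of independent states with probability $(2/C)(1-2/B)$. Otherwise it is uninformative.
- A snapshot is one state with probability $2/C$. Otherwise it is uninformative.

Every window of length $k$ also contains exactly one stage, which proves the claim on window placement in Remark 3.2.

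**The second term.** Let $\ell=\min\{m,\lceil\log D\rceil\}\ge2$. Use $\lfloor m/\ell\rfloor$ consecutive sections, and let the remaining stages of the track model leave the state unchanged. There are $T=b\lfloor m/\ell\rfloor\asymp D/\ell$ tracks in all. Give each of them the mass
$$x=\min\Big\{\frac{BC}{40n}\,T^{-1/\ell},\ \frac1{2T}\Big\}.$$

Under the first prior all parities are $1$, and under the second all are $-1$. The marginals are identical under the two priors, so we may reveal them. We also reveal the track of every draw. The conditional data laws then agree unless some track is covered. This has probability at most
$$T\Big(\frac{4nx}{BC}\Big)^\ell\le10^{-\ell}.$$

A target trajectory that enters any track ends with the common parity as its sign. It enters some track with probability at least $1-\mathrm e^{-Tx}\ge Tx/2$. Lemma A.3 gives
$$\mathcal R\gtrsim\min\Big\{1,\ \frac{BC}{n}\,T^{1-1/\ell}\Big\}.$$
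If $\ell=m$, then $T^{1-1/\ell}\asymp S^{1-1/m}\asymp\Psi$. If $\ell<m$, then $T^{1/\ell}\le\mathrm e$, and $T^{1-1/\ell}\asymp D/\log D\ge\Psi$.

**The third term.** Here we also hide the masses of the tracks. A parity affects the likelihood only through powers $x_i^r$ with $r\ge m$. It is therefore enough to match those moments.

**Lemma A.4.** *Let $m\ge2$ and $\Lambda\ge1$ be integers, and put $\alpha=(40\Lambda)^{-2}$. There is a random pair $(X,\eta)\in[0,1]\times\{\pm1\}$ such that*
$$\mathbb EX=\alpha,\qquad\mathbb E[X\eta]\ge\alpha/4,\qquad\mathbb E[X^r\eta]=0\quad(m\le r\le m\Lambda).$$

*Proof.* Let $\mathcal P$ be the span of $y^{m-1},\dots,y^{m\Lambda-1}$. We claim that $\sup_{[\alpha,1]}|1-p|\ge1/4$ for every $p\in\mathcal P$. Otherwise some $p\in\mathcal P$ satisfies $|p|\le5/4$ on $[\alpha,1]$ and $p(\alpha)\ge3/4$.

We use Bernstein's growth inequality. It states that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, has modulus at most $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^d$ at every $\zeta\in\mathbb C$.

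Take $\zeta=(1+\alpha-2y)/(1-\alpha)$. On the circle $|y|=4\alpha$ we have $|\zeta-1|\le11\alpha$, and hence $|\zeta\pm\sqrt{\zeta^2-1}|\le1+10\sqrt\alpha$. So $|p|\le\frac54\mathrm e^{m/4}$ on this circle. Since $p$ vanishes to order $m-1$ at $0$, the maximum principle gives
$$|p(\alpha)|\le\tfrac54\,\mathrm e^{m/4}\,4^{1-m}<\tfrac34.$$
This contradiction proves the claim.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[\alpha,1]$ with total variation $1$ that annihilates $\mathcal P$ and has total mass at least $1/4$. Give $X$ the law $(\alpha/y)\,|\omega|(dy)$ on $[\alpha,1]$, with the remaining probability at $0$. Let $\eta=(d\omega/d|\omega|)(X)$ when $X>0$, and $\eta=1$ otherwise. Then $\mathbb EX=\alpha$, and $\mathbb E[X^r\eta]=\alpha\int y^{r-1}d\omega$ for all $r\ge1$. ∎

Let $N<\infty$. If $S$ is bounded, the truncated third term is dominated by the first. So assume that $S$ exceeds a large absolute constant. Use one section with $\ell=m$, and set
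$$\Lambda=\Big\lceil2\log\Big(\mathrm e+\frac1{qu}\Big)\Big\rceil,\qquad\bar x=\min\Big\{\frac{\Lambda C}{200N},\ \frac1{4b\alpha}\Big\}.$$
Draw independent pairs $(X_i,\eta_i)$ from Lemma A.4 and put $x_i=\bar xX_i$. The two priors take $\varepsilon_i=\eta_i$ and $\varepsilon_i=-\eta_i$. If $\sum_ix_i>1$, replace the instance by the one with all masses zero.

*Separation.* We have $\Lambda\lesssim\log S$, $\bar x\le400\Lambda^2/b\le\frac12$ and $\mathbb E\sum_ix_i\le\frac14$. Hoeffding's inequality gives
$$\mathbb P\Big(\sum_ix_i>\tfrac12\Big)\le\exp\Big(-\frac1{8b\bar x^2}\Big)\le\frac1{100S}.\tag{9}$$
The sum $\sum_ix_i\eta_i$ has mean at least $b\alpha\bar x/4$ and variance at most $b\alpha\bar x^2$. Also, $b\alpha$ is large. By Chebyshev's inequality, (8) and (9), the separation required in Lemma A.3 holds with
$$\Delta=\frac{b\alpha\bar x}{16}\asymp\min\Big\{1,\frac{CS}{N\Lambda}\Big\}.$$
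This is the truncated third term.

*Total variation.* We change the prior one track at a time. Fix a track $i$, and condition on the parameters of the other tracks. By (9), their total mass is at most $\frac12$ except with probability $1/(100S)$.

In that case, every draw can be generated as follows. It is *marked* with probability $\bar x$, independently of all other draws. A marked draw comes from track $i$ with probability $X_i$, and otherwise from the road. An unmarked draw comes from track $i'\ne i$ with probability $x_{i'}/(1-\bar x)$, and otherwise from the road.

Let $M$ be the number of marked draws, and let $M_j$ be the number of marked transitions at stage $j$. Condition on the types and marks of all draws. Then:

- unmarked draws do not depend on track $i$;
- the law of a marked state is affine in $X_i$;
- the law of a marked transition at stage $j$ is affine in $X_i$ and $X_i\sigma_{i,j}$.

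The probability of any dataset is therefore a linear combination of the monomials
$$X_i^{\,r}\prod_{j\in J}\sigma_{i,j},\qquad |J|\le r\le M,\qquad J\subseteq\{j:M_j\ge1\}.$$
Such a monomial has the same mean under both priors unless $|J|=m$. When $|J|=m$, its mean is $\pm\mathbb E[X^r\eta]$, which vanishes for $m\le r\le m\Lambda$. So the two conditional data laws agree outside the event
$$\mathcal E=\{M_j\ge1\text{ for all }j,\ \ M>m\Lambda\}.$$

The number of marks in one fragment satisfies $\mathbb E\,\mathrm e^{\text{marks}}\le1+16\bar x/C$. For one snapshot the bound is $1+4\bar x/C$. A fragment is a marked transition with probability $4\bar x/(BC)$. Using independence, $n\le N$ and $\bar x\le\Lambda C/(200N)$, we obtain
$$
\mathbb P(\mathcal E)\le\mathrm e^{-m\Lambda}\,\mathbb E\Big[\mathrm e^M\prod_jM_j\Big]
\le\Big(\frac{4\mathrm e\,n\bar x}{BC}\,\mathrm e^{20N\bar x/C-\Lambda}\Big)^m
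\le\Big(\frac{\mathrm e\,\Lambda\,\mathrm e^{-0.9\Lambda}}{50q}\Big)^m
\le\Big(\frac{\mathrm e^{-\Lambda/2}}{10q}\Big)^m.
$$
By the choice of $\Lambda$, we have $\mathrm e^{-\Lambda/2}\le qu$. Hence $\mathbb P(\mathcal E)\le(u/10)^m\le1/(100S)$.

Summing over the $b$ tracks, the total variation is at most $2b/(100S)\le1/100$. Lemma A.3 gives the third term, and the proof is complete. ∎

### A.6 Proof of Corollary 3.1

Let $\bar r$ be the upper bound on the risk proved in A.1 or A.2. By Markov's inequality, the interval $[\hat v-\bar r/\delta,\ \hat v+\bar r/\delta]$ has coverage at least $1-\delta$. Every lower bound in A.4 and A.5 comes from Lemma A.3, so it also applies to $\mathcal L(\delta)$. ∎
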